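# A Short Regret Analysis of Asynchronous Decentralized Online Gradient-Push

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Jiang, Zhang, Gu and Zhu [7], the regret bound for Asynchronous Decentralized Online Gradient-Push (AD-OGP). Four elementary lemmas replace the original fifteen, and no result on consensus or products of stochastic matrices is assumed. The resulting bound is term by term at most the original one. Section A discusses earlier work, and Section B states the setting and results. Section C checks feasibility. Sections D and E prove Theorem 1 and Corollary 1, respectively.

## A Related Work

The relevant literature falls into two groups: online learning with delays, and the analysis of push-sum.

### A.1 Decentralized Online Learning

AD-OGP and its regret bound are due to Jiang et al. [7]. Other studies of multi-agent online learning with delays [6, 12] analyze different algorithms. We know of no other proof of the bound in [7].

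### A.2 Push-Sum and Decentralized Optimization

Push-sum was introduced in [8]. The usual synchronous analysis [11, 9] estimates the entries of a matrix product and then divides by the current weight of the observing learner. This does not directly give the bound in [7], where each past gradient is divided by the weight of the learner that applied it, at the time it was applied.

Message delays are usually handled by adding chains of virtual nodes [5, 2, 13]. Building on [13], the proof in [7] normalizes the augmented transition matrices, keeps track of virtual nodes of weight zero, and solves a coupled recursion for two ranges of values.

Our proof is simpler in three respects. *First*, only messages that actually exist are counted, so there are no zero weights and no matrices to construct. *Second*, a weighted potential absorbs the projection, so no projection residual appears. *Third*, the contraction of push-sum is expressed as a linear inequality between two mass distributions. Communication preserves such inequalities, so a short induction replaces the normalization and the recursion for ranges.

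The ingredients have clear precedents. The potential in Lemma 1 is of the kind used by Nedić and Liu [10] for projected consensus, and Lin and Liu [9] identified the push-sum weights as the right weights for Lyapunov functions. The superposition formula (3) is standard [8, 11]. Lemma 2 is the usual path argument, which also appears as Lemma 7 of [7]; we prove it again. Lemma 3 adapts Doeblin's minorization argument, in the form familiar from separation distance [1]. Multiplicative comparisons through the Hilbert metric are used for ratio consensus in [3, 4]. Our contribution is to combine these ideas into a direct proof of the full asynchronous bound.

## B Setting and Main Results

In this section, we recall the algorithm and the bound of [7], and then state our results.

### B.1 The AD-OGP Algorithm

A set $V$ of $m$ learners forms a connected graph of diameter $\mathcal D$. Learner $i$ has neighbor set $\mathcal N(i)$, and $\gamma_i=1/(|\mathcal N(i)|+1)\ge 1/m$. The decision set $\mathcal K\subseteq\mathbb R^n$ is closed and convex, with Euclidean projection $\Pi_{\mathcal K}$.

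The events $1,\dots,2T$ consist of $T$ predictions $\mathcal P_T$ and $T$ local updates $\mathcal Q_T$. Event $t$ belongs to learner $i_t$. Each prediction $t$ has a convex loss $f_t$. Each update $t$ uses the feedback of an earlier prediction $l_t$ of the same learner, and $t\mapsto l_t$ is a bijection from $\mathcal Q_T$ to $\mathcal P_T$. Write $\mathcal Q_{s,t}=\{k\in\mathcal Q_T: s<k<t\}$. Since event 1 is a prediction, $\mathcal Q_{1,t}$ contains all updates before $t$.

*Time $t$* is the moment just before event $t$, and time $2T+1$ is the end of the run. Learner $i$ holds a pair $(\boldsymbol x_i,y_i)$, initially $(\boldsymbol w_0,1)$ with $\boldsymbol w_0\in\mathcal K$, and predicts $\boldsymbol w_i=\boldsymbol x_i/y_i$. Given a learning rate $\eta>0$, *step $t$* leads from time $t$ to time $t+1$ through the following operations.

1. **Descent** (if $t\in\mathcal Q_T$). Learner $i=i_t$ replaces $\boldsymbol x_i$ by $y_i\Pi_{\mathcal K}(\boldsymbol w_i-\eta\boldsymbol g_t/y_i)$, where $\boldsymbol g_t=\nabla f_{l_t}(\boldsymbol w_i(l_t))$.
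2. **Split** (if $t\in\mathcal Q_T$). The same learner keeps $\gamma_i(\boldsymbol x_i,y_i)$ and sends a message with this content to each neighbor.
3. **Merge.** Each message that is due is added to the pair of its recipient and disappears. A message sent in step $r$ with delay $d\ge0$ is due in step $r+d$.

**Assumption 1.** *Every message delay is at most $D^{msg}$, and any $\Gamma_d$ consecutive events include an update of every learner.*

Fix a reference learner $j$ and a comparator $\boldsymbol w^*\in\mathcal K$. The regret is

$$\mathbf{Regret}_j=\sum_{t\in\mathcal P_T}\big(f_t(\boldsymbol w_j(t))-f_t(\boldsymbol w^*)\big).$$

For $t\in\mathcal Q_T$, put $g_t=\|\boldsymbol g_t\|$, $\hat g_t=\|\nabla f_{l_t}(\boldsymbol w_j(l_t))\|$ and $\mu_t=y_{i_t}(t)$. As in [7], let

$$B=(\mathcal D+1)(D^{msg}+\Gamma_d),\qquad \alpha=m^{-B}.$$

### B.2 The Regret Bounds

We quote Theorem 1 of [7] in the form established in Appendix D of its supplement, that is, inequality (10) there with the closing estimate of that appendix substituted:

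$$
\begin{aligned}
\mathbf{Regret}_j\le{}&\frac{m}{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\eta\sum_{t\in\mathcal Q_T}\frac{g_t^2}{\mu_t}+\frac{2\eta}{m}\sum_{t\in\mathcal Q_T}\sum_{s\in\mathcal Q_{l_t,t+1}}g_sg_t\\
&+2\eta\sum_{t\in\mathcal Q_T}\big(g_tL(t)+(g_t+2\hat g_t)L(l_t)\big),
\end{aligned}\tag{1}
$$

where

$$L(t)=\sum_{s\in\mathcal Q_{1,t}}(1-m\alpha^4)^{\lfloor (t-s)/(2B)\rfloor}\frac{g_s}{\mu_s}.$$

We prove the following stronger statement.

**Theorem 1.** *Let $\theta_r=(1-\alpha)^{\lfloor r/(2B)\rfloor}$, with $0^0=1$, and*

$$C(t)=\sum_{s\in\mathcal Q_{1,t}}\frac{\theta_{t-s}\,g_s}{\max\{\mu_s,\;m(1-\theta_{t-s})\}}.$$

*Under Assumption 1, every run of AD-OGP satisfies*

$$
\begin{aligned}
\mathbf{Regret}_j\le{}&\frac{m}{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac\eta2\sum_{t\in\mathcal Q_T}\frac{g_t^2}{\mu_t}+\frac{\eta}{m}\sum_{t\in\mathcal Q_T}\sum_{s\in\mathcal Q_{l_t,t}}g_sg_t\\
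&+\eta\sum_{t\in\mathcal Q_T}\big(g_tC(t)+(g_t+2\hat g_t)C(l_t)\big).
\end{aligned}\tag{2}
$$

Since $m\alpha^4\le\alpha$, we have $C(t)\le L(t)$. Hence (2) implies (1), with every term after the first at least halved.

**Corollary 1.** *Suppose also that $\|\boldsymbol w_0-\boldsymbol w^*\|\le F$ and $g_t,\hat g_t\le G$ for all $t\in\mathcal Q_T$. Let $D^{proc}=\sum_{t\in\mathcal Q_T}|\mathcal Q_{l_t,t}|$ be the total processing delay, and set*

$$H=D^{proc}+\frac{9BT}{\alpha}\ln\frac{2e}{\alpha}.$$

*Then*

$$\mathbf{Regret}_j\le \frac{mF^2}{2\eta}+\frac{\eta G^2H}{m}.$$

*In particular, $\eta=mF/(G\sqrt{2H})$ gives $\mathbf{Regret}_j\le FG\sqrt{2H}$.*

Appendix E of [7] obtains the same inequality with $H$ replaced by the larger quantity $2D^{proc}+2T+(16\alpha^{-5}+2\alpha^{-1})BT$.

## C Feasibility of Learners and Messages

A *holder* at time $t$ is either a learner or a message that has been sent but not yet merged. Each holder $h$ carries a pair $(\boldsymbol x_h,y_h)$. We call $y_h$ its *weight* and $\boldsymbol w_h=\boldsymbol x_h/y_h$ its *position*.

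**Proposition 1.** *Every holder has positive weight and a position in $\mathcal K$.*

*Proof.* This is true at time 1. A descent keeps the weight and moves the position to a point of $\mathcal K$. A split divides the weight into positive shares at the same position. A merge adds the weights and replaces the positions by their weighted average, which lies in $\mathcal K$. □

## D Proof of Theorem 1

The proof has three steps. We first write the models as sums of contributions from past descents. We then bound the regret by distances between predictions. Finally, we bound these distances. The run is fixed throughout, so the losses and the schedule may have been chosen adaptively.

### D.1 Express the Models by Flows

A *flow* $p$ starting at time $s$ assigns a real number $p_h(s)$ to each holder at that time. These numbers are then split and merged exactly as the weights are, and descents leave them unchanged. The *mass* $\sum_hp_h(t)$ does not depend on $t$. For example, $y$ is a flow of mass $m$.

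Linear combinations of flows are flows, and a nonnegative flow stays nonnegative. Hence **an inequality between two flows that holds at all holders at one time holds at all later times.**

For $s\in\mathcal Q_T$, let $\boldsymbol\epsilon_s$ be the change of $\boldsymbol x_{i_s}$ in the descent of step $s$. With $\boldsymbol w=\boldsymbol w_{i_s}(s)\in\mathcal K$, nonexpansiveness of the projection gives

$$\|\boldsymbol\epsilon_s\|=\mu_s\|\Pi_{\mathcal K}(\boldsymbol w-\eta\boldsymbol g_s/\mu_s)-\boldsymbol w\|\le\eta g_s.$$

Let $u^s$ be the flow that starts at time $s$ with value 1 at learner $i_s$ and 0 elsewhere. The descent in step $s$ adds $u^s_h(s)\boldsymbol\epsilon_s$ to each $\boldsymbol x_h$, and splits and merges are linear. Therefore

$$\boldsymbol x_h(t)=y_h(t)\boldsymbol w_0+\sum_{s\in\mathcal Q_{1,t}}u^s_h(t)\,\boldsymbol\epsilon_s.\tag{3}$$

### D.2 Bound the Regret by Distances between Predictions

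The next lemma is the usual analysis of online gradient descent, applied to all holders at once.

**Lemma 1.** *Every run of AD-OGP satisfies*

$$
\begin{aligned}
\mathbf{Regret}_j\le{}&\frac{m}{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac\eta2\sum_{t\in\mathcal Q_T}\frac{g_t^2}{\mu_t}\\
&+\sum_{t\in\mathcal Q_T}\Big(\hat g_t\|\boldsymbol w_j(l_t)-\boldsymbol w_{i_t}(l_t)\|+g_t\|\boldsymbol w_{i_t}(l_t)-\boldsymbol w_{i_t}(t)\|\Big).
\end{aligned}
$$

*Proof.* Consider $\Phi=\sum_hy_h\|\boldsymbol w_h-\boldsymbol w^*\|^2$, summed over all holders. A split leaves $\Phi$ unchanged. A merge does not increase it, by convexity of the squared norm. In the descent of step $t$, only the term of learner $i_t$ changes. With $\boldsymbol w=\boldsymbol w_{i_t}(t)$, nonexpansiveness bounds the change by

$$\mu_t\|\boldsymbol w-\eta\boldsymbol g_t/\mu_t-\boldsymbol w^*\|^2-\mu_t\|\boldsymbol w-\boldsymbol w^*\|^2=-2\eta\langle\boldsymbol g_t,\boldsymbol w-\boldsymbol w^*\rangle+\frac{\eta^2g_t^2}{\mu_t}.$$

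Since $\Phi$ starts at $m\|\boldsymbol w_0-\boldsymbol w^*\|^2$ and ends nonnegative,

$$\sum_{t\in\mathcal Q_T}\langle\boldsymbol g_t,\boldsymbol w_{i_t}(t)-\boldsymbol w^*\rangle\le\frac{m}{2\eta}\|\boldsymbol w_0-\boldsymbol w^*\|^2+\frac\eta2\sum_{t\in\mathcal Q_T}\frac{g_t^2}{\mu_t}.\tag{4}$$

For $t\in\mathcal Q_T$, write $l=l_t$ and $i=i_t$. Convexity of $f_l$ gives

$$
\begin{aligned}
f_l(\boldsymbol w_j(l))-f_l(\boldsymbol w_i(l))&\le\hat g_t\|\boldsymbol w_j(l)-\boldsymbol w_i(l)\|,\\
f_l(\boldsymbol w_i(l))-f_l(\boldsymbol w^*)&\le g_t\|\boldsymbol w_i(l)-\boldsymbol w_i(t)\|+\langle\boldsymbol g_t,\boldsymbol w_i(t)-\boldsymbol w^*\rangle.
\end{aligned}
$$

Add these inequalities and sum over $t\in\mathcal Q_T$. The left side is the regret, because $t\mapsto l_t$ is a bijection. Now apply (4). □

### D.3 Compare Two Flows

We first show that every learner soon holds a fixed fraction of any nonnegative flow.

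**Lemma 2.** *If $p$ is a nonnegative flow of mass $M$ starting at time $s$, then $p_i(t)\ge\alpha M$ for every learner $i$ and every time $t\ge s+B$.*

*Proof.* By restarting the flow at time $t-B$, we may assume $t=s+B$. By linearity, we may assume that $p(s)$ is one unit at a single holder. We follow one portion of this unit.

If the holder is a message, the unit reaches a learner within $D^{msg}$ steps. From that learner, fix a shortest path to $i$. Whenever the learner holding the portion splits, follow the share sent to the next vertex of the path. Once at $i$, follow the share that $i$ keeps.

By Assumption 1, each edge takes at most $\Gamma_d+D^{msg}$ steps. The portion therefore reaches $i$ within $D^{msg}+\mathcal D(\Gamma_d+D^{msg})\le B$ steps. Each step multiplies it by at least $1/m$, so at least $m^{-B}=\alpha$ remains at time $t$. All other contributions to $p_i(t)$ are nonnegative. □

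Applying this to a difference of two flows gives the contraction that we need.

**Lemma 3.** *If $p$ and $q$ are nonnegative flows of mass 1 starting at time $s$, then $p(t)\ge(1-\theta_{t-s})\,q(t)$ at every time $t\ge s$.*

*Proof.* Let $\rho=1-\alpha$, and consider the flows $v^k=p-(1-\rho^k)q$. The flow $v^k$ has mass $\rho^k$, and $v^{k+1}=v^k-\alpha\rho^kq$. We show by induction that $v^k\ge0$ from time $s_k=s+2Bk$ on. The case $k=0$ is $p\ge0$.

Suppose the claim holds for $k$. From time $s_k+B$ on, Lemma 2 gives $v^k_i\ge\alpha\rho^k\ge\alpha\rho^kq_i$, that is, $v^{k+1}_i\ge0$, at every learner $i$. A message present at time $s_k+2B$ was sent in a step $r\ge s_k+B$, because $D^{msg}\le B$. It therefore carries the value $\gamma_{i_r}v^{k+1}_{i_r}(r)\ge0$. Thus $v^{k+1}\ge0$ at all holders at time $s_{k+1}$, and hence at all later times. □

We now compare each prediction with the system average

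$$\bar{\boldsymbol w}(t)=\boldsymbol w_0+\frac1m\sum_{s\in\mathcal Q_{1,t}}\boldsymbol\epsilon_s.$$

**Lemma 4.** *For every learner $i$ and time $t$, we have $\|\boldsymbol w_i(t)-\bar{\boldsymbol w}(t)\|\le\eta C(t)$.*

*Proof.* Fix $s\in\mathcal Q_{1,t}$, and put $z_s=u^s_i(t)/y_i(t)$ and $Z=\max\{z_s,1/m\}$. Apply Lemma 3 to $u^s$ and $y/m$ in both orders, and divide by $y_i(t)$. This gives $\min\{z_s,1/m\}\ge(1-\theta_{t-s})Z$, so

$$|z_s-1/m|\le\theta_{t-s}Z\qquad\text{and}\qquad m(1-\theta_{t-s})Z\le1.$$

The inequality $\mu_su^s\le y$ holds at time $s$, hence at time $t$. Together with $\mu_s\le m$, this gives $\mu_sZ\le1$. Consequently,

$$|z_s-1/m|\le\frac{\theta_{t-s}}{\max\{\mu_s,\;m(1-\theta_{t-s})\}}.$$

By (3), $\boldsymbol w_i(t)-\bar{\boldsymbol w}(t)=\sum_{s\in\mathcal Q_{1,t}}(z_s-1/m)\boldsymbol\epsilon_s$. The lemma follows from $\|\boldsymbol\epsilon_s\|\le\eta g_s$. □

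To finish, let $t\in\mathcal Q_T$. Since $l_t$ is not an update, $\bar{\boldsymbol w}(t)-\bar{\boldsymbol w}(l_t)=\frac1m\sum_{s\in\mathcal Q_{l_t,t}}\boldsymbol\epsilon_s$. Lemma 4 and the triangle inequality give

$$
\begin{aligned}
\|\boldsymbol w_j(l_t)-\boldsymbol w_{i_t}(l_t)\|&\le2\eta C(l_t),\\
\|\boldsymbol w_{i_t}(l_t)-\boldsymbol w_{i_t}(t)\|&\le\eta C(l_t)+\eta C(t)+\frac\eta m\sum_{s\in\mathcal Q_{l_t,t}}g_s.
\end{aligned}
$$

Substituting these into Lemma 1 yields (2), which proves Theorem 1. □

## E Proof of Corollary 1

In this section, we estimate the terms of (2) when the gradients are bounded.

First, $y_i(t)\ge m\alpha$ for every learner $i$ and time $t$. For $t>B$, this is Lemma 2 applied to $y$. For $t\le B$, at most $B-1$ splits have occurred, so $y_i(t)\ge m^{1-B}=m\alpha$. In particular, $\mu_s\ge m\alpha$ for all $s\in\mathcal Q_T$.

Next, let $\rho=1-\alpha$. For $k\ge1$, the inequality of arithmetic and geometric means gives $1-\rho^k=\alpha\sum_{r=0}^{k-1}\rho^r\ge\alpha k\rho^{k/2}$. Since $\sqrt\rho\le1-\alpha/2$,

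$$\sum_{k\ge1}\frac{\rho^k}{1-\rho^k}\le\frac1\alpha\sum_{k\ge1}\frac{\rho^{k/2}}{k}=\frac1\alpha\ln\frac1{1-\sqrt\rho}\le\frac1\alpha\ln\frac2\alpha.$$

In the sum defining $C(t)$, each value of $k=\lfloor(t-s)/(2B)\rfloor$ occurs at most $2B$ times. The denominator is at least $m\alpha$ when $k=0$, and at least $m(1-\rho^k)$ when $k\ge1$. Hence

$$C(t)\le\frac{2BG}{m}\Big(\frac1\alpha+\frac1\alpha\ln\frac2\alpha\Big)=\frac{2BG}{m\alpha}\ln\frac{2e}{\alpha}.$$

The last three terms of (2) therefore sum to at most

$$\frac{\eta G^2}{m}\Big(\frac{T}{2\alpha}+D^{proc}+\frac{8BT}{\alpha}\ln\frac{2e}{\alpha}\Big)\le\frac{\eta G^2H}{m}.$$

The first term is at most $mF^2/(2\eta)$, and the corollary follows. □
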